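# A Levenberg-Marquardt method with dimension-independent convergence order for regular semismooth complementarity problems of bounded rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider nonlinear complementarity problems in $n$ variables whose component functions are regular and $p$-order semismooth, and whose residual provides a local error bound. Solutions may be degenerate and nonisolated. Suppose that, at the nearby solutions, the subdifferential of each single active component spans a space of dimension at most $m$. We present a Levenberg-Marquardt method which, given $m$ and $p$, converges locally with Q-order $1+p$. After finitely many iterations it needs one linear system and $m+1$ evaluations per iteration, however large $n$ is. The initial phase may be expensive. Near an isolated solution, a randomized version with a sufficiently small sampling parameter avoids this phase. For $0<p\leqslant1$, we prove that the best R-order per evaluation that can be guaranteed on this class is exactly $(1+p)^{1/m}$.

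**KEYWORDS:** nonsmooth equations, local error bound, regular function, optimal convergence order

**MSC2020:** 90C33, 49J52, 65K15

## INTRODUCTION

Given locally Lipschitzian mappings $F=(f_1,\dots,f_n)$ and $Z=(z_1,\dots,z_n)$ from $\mathbb R^n$ to $\mathbb R^n$, we seek a point $x$ with

$$F(x)\geqslant0,\quad Z(x)\geqslant0,\quad F(x)^{\mathrm T}Z(x)=0. \tag{1}$$

The solution set $X$ of (1) is that of the equation

$$G(x):=\big(\min\{f_i(x),z_i(x)\}\big)_{i=1}^n=0. \tag{2}$$

Newton and Levenberg-Marquardt (LM) methods converge fast for semismooth equations with nonsingular generalized Jacobians [1, 2]. For smooth data, a local error bound can replace nonsingularity; see Ref. 3 for equations and Ref. 4 for recent results on generalized equations. Refs. 5–7 treat nonsmooth equations under further conditions, such as error bounds for the individual smooth pieces or smoothness on a manifold.

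Song and Gao [8] considered (2) with regular semismooth data under an error bound alone. For an LM method with one evaluation per iteration, they stated the order $p^2(1+p)$ for $p<1$ and the order $2$ for $p\geqslant1$, where $p$ is the exponent in the semismoothness estimate. Their Lemma 1 uses this estimate uniformly in both of its points, which forces $G$ to be differentiable. Example 1 below shows that their theorem fails under its stated assumptions, so the method has to be changed.

The closest positive result known to us is due to Charisopoulos and Davis [9]. They obtain the order $1+p$ under an error bound and semismoothness that is uniform along the solution set. Their bound allows $n$ evaluations of a subgradient of the residual per iteration. The guaranteed order per evaluation is thus $(1+p)^{1/n}$, which tends to $1$ as $n$ grows.

Here an *evaluation* at a point returns $F$, $Z$ and one arbitrary subgradient of each component. We show that the number of evaluations is governed by the largest dimension $m$ spanned by the subdifferential of a single active component. For example, $m=2$ is admissible when every component is the maximum of two smooth functions, even if the kinks together involve all $n$ directions. For regular $p$-order semismooth data under a local error bound, we prove the following.

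* An LM method that is given $m$ and $p$ has Q-order $1+p$, and eventually uses $m+1$ evaluations per iteration. It requires neither isolated solutions nor uniform semismoothness (Theorem 1).
* Near an isolated solution, about $2m+1$ evaluations suffice in expectation from the first iteration on, provided a sampling parameter is small enough. The order is then $\min\{1+p,3\}$ (Theorem 2).
* For $p\leqslant1$, the optimal R-order per evaluation is $(1+p)^{1/m}$, even among randomized methods (Theorem 3).

The main new tool is Lemma 1, by which $m$ sample points can serve all components simultaneously. Several other ingredients are known. Collecting subgradients at nearby points is the idea of gradient sampling [10]. Lewis and Wylie [11] match the number of points to the number of active pieces when minimizing one max-function. We identify active functions as in Ref. 12 and treat them by least squares as in Ref. 13. A step-length test with a fallback procedure appears in Ref. 9. The lower bound adapts the maximum-of-coordinates construction of Nemirovski and Yudin [14].

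## PRELIMINARIES

We write $\partial h$ for the Clarke subdifferential of a locally Lipschitzian function $h:\mathbb R^n\to\mathbb R$, and regard subgradients as row vectors. The mapping $\partial h$ is upper semicontinuous, with nonempty compact convex values [15].

The function $h$ is *regular* at $x$ if its directional derivative exists and equals $\psi(v):=\max_{\xi\in\partial h(x)}\xi v$. Since $h$ is locally Lipschitzian, this gives

$$h(x+v)=h(x)+\psi(v)+o(\|v\|). \tag{3}$$

It is *semismooth* at $x$ if it is directionally differentiable there and

$$\max_{\xi\in\partial h(y)}|h(y)-h(x)-\xi(y-x)|=o(\|y-x\|)\quad\text{as }y\to x, \tag{4}$$

see Ref. 1. We call it *$p$-order semismooth* at $x$, where $p>0$, if the right side can be replaced by $O(\|y-x\|^{1+p})$. The constant and the neighbourhood may depend on $x$.

Put $h_i=f_i$ and $h_{n+i}=z_i$ for $i=1,\dots,n$. For $x\in X$, let $\mathcal I(x)=\{i:h_i(x)=0\}$. Near $x$, each minimum in (2) is attained by a function with index in $\mathcal I(x)$. Hence

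$$\|G(y)\|\leqslant\sqrt n\max_{i\in\mathcal I(x)}|h_i(y)|\quad\text{for }y\text{ near }x. \tag{5}$$

We define the *rank* of the problem at $x\in X$ by

$$\ell(x)=\max_{i\in\mathcal I(x)}\dim\operatorname{span}\partial h_i(x).$$

Always $\ell(x)\leqslant n$. If each $h_i$ is a finite convex function of $m$ continuously differentiable functions, for instance their maximum, then $h_i$ is regular and semismooth, and $\ell(x)\leqslant m$ by the chain rule. A finite maximum of functions with $p$-Hölder continuous gradients, $0<p\leqslant1$, is $p$-order semismooth.

Our LM step uses a point $x$, an index set $\mathcal I$ and finitely many sample points $y_j$. Let $A$ be the matrix with rows $\xi_{ij}$, and $b$ the vector with entries $b_{ij}$, where

$$\xi_{ij}\in\partial h_i(y_j),\qquad b_{ij}=h_i(y_j)+\xi_{ij}(x-y_j),\qquad i\in\mathcal I. \tag{6}$$

For $\lambda>0$, the step $d$ minimizes $\|b+Ad\|^2+\lambda\|d\|^2$, that is,

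$$(A^{\mathrm T}A+\lambda I)d=-A^{\mathrm T}b. \tag{7}$$

If $\hat x\in X$ and $\mathcal I=\mathcal I(\hat x)$, then

$$b_{ij}-\xi_{ij}(x-\hat x)=h_i(y_j)-h_i(\hat x)-\xi_{ij}(y_j-\hat x), \tag{8}$$

so $b-A(x-\hat x)$ is controlled by (4).

## ALGORITHM AND CONVERGENCE ANALYSIS

Fix $p>0$ and an integer $1\leqslant m\leqslant n$. Fix also a sequence $\{v_l\}$ dense in $\mathbb R^n$, and a sequence of sampling patterns $U^\nu=(u_1^\nu,\dots,u_m^\nu)$ dense in $(\mathbb R^n)^m$. The method keeps a pattern for as long as it works.

**Algorithm 1**

Step 1: Choose $x_0$ and set $K:=1$, $\nu:=1$, $k:=0$.

Step 2: Set $r_k=\|G(x_k)\|$. If $r_k=0$, stop. Set $\mathcal I_k=\{i:|h_i(x_k)|\leqslant\sqrt{r_k}\}$.

Step 3: Form (6) with $x=x_k$, $\mathcal I=\mathcal I_k$ and $y_j=x_k+r_ku_j^\nu$, $j=1,\dots,m$. Obtain $d_k$ from (7) with $\lambda=\nu^2r_k^{2p}$.

Step 4: If $\|d_k\|\leqslant2Kr_k$ and $\|G(x_k+d_k)\|\leqslant r_k/5$, set $x_{k+1}=x_k+d_k$ and go to Step 6.

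Step 5: Find the first $l$ with $\|G(x_k+r_kv_l)\|\leqslant r_k/5$. Set $x_{k+1}=x_k+r_kv_l$ and $K:=\max\{K,\lceil\|v_l\|\rceil\}$.

Step 6: If Step 5 was used, or if $\|G(x_{k+1})\|>\nu^2r_k^{1+p}$, say that iteration $k$ *fails* and set $\nu:=\nu+1$. In either case set $k:=k+1$ and go to Step 2.

**Remark 1** An iteration that does not fail uses one linear system and $m+1$ evaluations, the last of which needs no subgradients. For $p=1$ the LM parameter has the form $\mu\|G(x_k)\|^2$, as in Ref. 8.

**Remark 2** Step 5 is a theoretical safeguard, and its cost can be exponential in $n$. Any procedure that reduces the residual by a factor of five with a step of length $O(r_k)$ can replace it, with $v_l$ read as that step divided by $r_k$. We prove that the number of failures is finite, but give no bound on it.

We use the following assumptions, in which $N(x^*,\rho)$ is a closed ball of radius $\rho>0$.

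(A₁) Problem (1) has a solution $x^*$.

(A₂) Each $h_i$ is regular and semismooth at every point of $X\cap N(x^*,\rho)$.

(A₃) There is $c>0$ with $\|G(x)\|\geqslant c\operatorname{dist}(x,X)$ for all $x\in N(x^*,\rho)$.

(A₄) $\ell(x)\leqslant m$ for all $x\in X\cap N(x^*,\rho)$.

We say that A₂ holds *with order $p$* if the semismoothness is of order $p$. Assumptions A₁–A₃ are local forms of those in Ref. 8, and A₄ is no restriction when $m=n$. Let $L>0$ be a Lipschitz constant of $G$ and of all $h_i$ on $N(x^*,\rho)$.

**Lemma 1** *Let $\{C_i\}$ be a finite family of nonempty compact convex sets of row vectors in $\mathbb R^n$, each spanning a space of dimension at most $m$. Then there are $\bar u_1,\dots,\bar u_m\in\mathbb R^n$ such that each function $\xi\mapsto\xi\bar u_j$ has a unique maximizer $\bar\xi_{ij}$ on each $C_i$, and the vectors $\bar\xi_{ij}$ span $S:=\operatorname{span}\bigcup_iC_i$.*

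*Proof:* Let $\psi_i(u)=\max_{\xi\in C_i}\xi u$, and let $D$ be the set of $u$ for which all these maximizers are unique. This is the set where all the convex functions $\psi_i$ are differentiable, so it is dense [16, Section 25]. Let $\mathcal T$ be the closure of the set of tuples of maximizers obtained from $u\in D$. By compactness, for every $u\in\mathbb R^n$ there is $(\xi_i)\in\mathcal T$ with $\xi_iu=\psi_i(u)$ for all $i$.

We claim that for every subspace $W$ there is $(\xi_i)\in\mathcal T$ such that $W':=W+\operatorname{span}\{\xi_i\}$ satisfies

$$C_i\subseteq W'\quad\text{or}\quad\xi_i\notin W\qquad\text{for each }i. \tag{9}$$

Choose $u\in W^\perp$ for which the number of indices with $\psi_i(u)>0$ is largest. Take $(\xi_i)\in\mathcal T$ with $\xi_iu=\psi_i(u)$ for all $i$. Suppose that (9) fails for an index $i_0$. Then $\xi_{i_0}\in W$, so $\psi_{i_0}(u)=0$. Moreover, there are $\zeta\in C_{i_0}$ and $w\in(W')^\perp$ with $\zeta w>0$. For every $t$ we have $u+tw\in W^\perp$ and

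$$\psi_i(u+tw)\geqslant\xi_i(u+tw)=\psi_i(u)\quad\text{for all }i.$$

For large $t$ we also have $\psi_{i_0}(u+tw)\geqslant\zeta u+t\zeta w>0$. This contradicts the choice of $u$ and proves the claim.

Starting from $W_0=\{0\}$, apply the claim $m$ times. This gives tuples $(\xi_i^j)_i\in\mathcal T$ and subspaces $W_j=W_{j-1}+\operatorname{span}\{\xi_i^j\}_i$. Suppose $C_i\not\subseteq W_m$ for some $i$. Then (9) gives $\xi_i^j\in W_j\setminus W_{j-1}$ for $j=1,\dots,m$. These $m$ elements of $C_i\cap W_m$ are linearly independent, so they span $\operatorname{span}C_i$, a contradiction. Hence $W_m=S$.

Finally, approximate the $m$ tuples by tuples obtained from points $\bar u_j\in D$. Their entries lie in $S$, and they still span $S$ if the approximation is close enough. □

**Lemma 2** *Let $\hat x\in X$, let all $h_i$ be regular and semismooth at $\hat x$, and let $\ell(\hat x)\leqslant m$ and $K\geqslant1$. Then there are $M,\bar r>0$ and a nonempty bounded open set $\mathcal O\subset(\mathbb R^n)^m$ with the following property. Suppose that $0<r\leqslant\bar r$, $\|x-\hat x\|\leqslant3Kr$ and $(u_1,\dots,u_m)\in\mathcal O$. If $A$ is formed by (6) with $\mathcal I=\mathcal I(\hat x)$ and $y_j=x+ru_j$, then*

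$$\|G(\hat x+v)\|\leqslant M\|Av\|+\frac{\|v\|}{60K}\quad\text{whenever }\|v\|\leqslant6Kr. \tag{10}$$

*Proof:* Apply Lemma 1 to $C_i=\partial h_i(\hat x)$, $i\in\mathcal I(\hat x)$, and let $\bar A$ have the rows $\bar\xi_{ij}$. The row space of $\bar A$ contains each of the bounded sets $C_i$. Hence $|\psi_i(v)|$ is at most a constant times $\|\bar Av\|$. By (3) and (5), there is $M>0$ with

$$\|G(\hat x+v)\|\leqslant M\|\bar Av\|+o(\|v\|). \tag{11}$$

Let $\tau\downarrow0$, $u\to\bar u_j$ and $\xi\in\partial h_i(\hat x+\tau u)$. Every cluster point $\xi'$ of $\xi$ belongs to $C_i$. By (3) and (4) it satisfies $\xi'\bar u_j=\psi_i(\bar u_j)$, so $\xi'=\bar\xi_{ij}$. Consequently, there is $\beta>0$ such that

$$\|A-\bar A\|\leqslant\frac1{120KM}$$

whenever $y_j=\hat x+\tau u_j'$ with $0<\tau<\beta$ and $\|u_j'-\bar u_j\|<\beta$ for all $j$.

Fix $t>(1+3K)/\beta$, and let $\mathcal O$ consist of the patterns with $\|u_j-t\bar u_j\|<1$ for all $j$. For small $r$, the points $x+ru_j$ have the above form with $\tau=tr$. Also for small $r$, the last term of (11) is at most $\|v\|/(120K)$ when $\|v\|\leqslant6Kr$. These two bounds give (10). □

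**Lemma 3** *Let* A₁ *and* A₃ *hold, and let $x_0$ be sufficiently close to $x^*$. Then Algorithm 1 is well defined. If it does not stop, then $K$ is eventually constant, and $\{x_k\}$ converges to some $\hat x\in X$ in the interior of $N(x^*,\rho)$. With $e_k=x_k-\hat x$, for all large $k$ we have $\mathcal I_k=\mathcal I(\hat x)$ and*

$$\|e_k\|\leqslant\tfrac52Kr_k,\qquad\text{and}\qquad\|e_k\|\leqslant\tfrac32Kr_k\ \text{ if iteration }k\text{ uses Step 5}. \tag{12}$$

*Proof:* Choose $l_0$ such that every vector of norm at most $1/c$ lies within $1/(5L)$ of one of $v_1,\dots,v_{l_0}$. Let $\bar K$ be an integer not smaller than $1/c,\|v_1\|,\dots,\|v_{l_0}\|$. Take $\|x_0-x^*\|\leqslant\rho/(1+4\bar KL)$, so that $\|x_0-x^*\|+4\bar Kr_0\leqslant\rho$.

Suppose that $x_k$ has been reached with $K\leqslant\bar K$. For $j<k$ we have $r_{j+1}\leqslant r_j/5$ and $\|x_{j+1}-x_j\|\leqslant2\bar Kr_j$. Thus $\|x_k-x_0\|\leqslant\frac52\bar Kr_0$, and $N(x_k,\bar Kr_k)\subseteq N(x^*,\rho)$. By A₃ there is a solution within $r_k/c$ of $x_k$. Some point $x_k+r_kv_l$ with $l\leqslant l_0$ lies within $r_k/(5L)$ of that solution, so its residual is at most $r_k/5$. Hence Step 5, if used, terminates and keeps $K\leqslant\bar K$.

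By induction the algorithm is well defined. The steps are summable and $r_k\to0$, so $\{x_k\}$ converges to a solution in the interior of $N(x^*,\rho)$. The integer $K$ is nondecreasing and bounded. Once it is constant,

$$\|e_k\|\leqslant2K\sum_{j\geqslant k}r_j\leqslant\tfrac52Kr_k.$$

If Step 5 is used at such an iteration, then $\|e_k\|\leqslant Kr_k+\frac52Kr_{k+1}\leqslant\frac32Kr_k$.

Finally, $|h_i(x_k)|\leqslant L\|e_k\|=O(r_k)$ for $i\in\mathcal I(\hat x)$, whereas $h_i(x_k)\to h_i(\hat x)>0$ for the other indices. Hence $\mathcal I_k=\mathcal I(\hat x)$ for large $k$. □

**Theorem 1** *Let* A₁–A₄ *hold,* A₂ *with order $p$, and let $x_0$ be sufficiently close to $x^*$. Then Algorithm 1 either stops at a solution or converges to some $\hat x\in X$ with*

$$\|x_{k+1}-\hat x\|=O(\|x_k-\hat x\|^{1+p}).$$

*Only finitely many iterations fail. Thus all but finitely many iterations use one linear system and $m+1$ evaluations. For strongly semismooth data ($p=1$), the convergence is Q-quadratic.*

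*Proof:* Assume that the algorithm does not stop. Take $\hat x$ and the final value of $K$ from Lemma 3, and then $M$ and $\mathcal O$ from Lemma 2. Since $\mathcal O$ is bounded, (8), (12) and $p$-order semismoothness at $\hat x$ give a constant $C$ such that

$$\|b-Ae_k\|\leqslant Cr_k^{1+p}$$

at every sufficiently late iteration whose pattern lies in $\mathcal O$.

Suppose that infinitely many iterations fail. Then each pattern $U^\nu$ is in use at some failed iteration $k\geqslant\nu-1$. At that iteration,

$$s:=\nu r_k^p\leqslant(k+1)(5^{-k}r_0)^p.$$

By density, $U^\nu\in\mathcal O$ for infinitely many $\nu$. Choose such a $\nu$ so large that Lemmas 2 and 3 and the bound on $b-Ae_k$ apply at the corresponding $k$, and that

$$\nu\geqslant\max\{C,5KM\},\qquad40KMs\leqslant1.$$

Then $\lambda=s^2$ and $\|b-Ae_k\|\leqslant sr_k$. Comparing $d_k$ with $-e_k$ in the LM subproblem yields

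$$\|b+Ad_k\|^2+s^2\|d_k\|^2\leqslant s^2\big(r_k^2+\|e_k\|^2\big)\leqslant9K^2s^2r_k^2. \tag{13}$$

Put $v=e_k+d_k$. Then $\|v\|\leqslant6Kr_k$ and

$$\|Av\|\leqslant\|b+Ad_k\|+\|b-Ae_k\|\leqslant4Ksr_k.$$

By (10),

$$\|G(x_k+d_k)\|\leqslant4KMsr_k+\frac{\|v\|}{60K}\leqslant\frac{r_k}5. \tag{14}$$

If Step 5 were used, the second bound in (12) together with (13) would give $\|d_k\|^2\leqslant(1+\frac94K^2)r_k^2\leqslant4K^2r_k^2$. Both tests in Step 4 would then hold, which excludes Step 5.

Therefore $x_{k+1}=x_k+d_k$ and $v=e_{k+1}$. Since iteration $k$ fails,

$$r_{k+1}=\|G(x_{k+1})\|>\nu^2r_k^{1+p}. \tag{15}$$

On the other hand, inserting $\|v\|\leqslant\frac52Kr_{k+1}$ in (14) gives $r_{k+1}\leqslant4KMsr_k+r_{k+1}/24$. Hence $r_{k+1}\leqslant5KM\nu r_k^{1+p}\leqslant\nu^2r_k^{1+p}$, contrary to (15).

So $\nu$ is eventually constant, and $r_{k+1}\leqslant\nu^2r_k^{1+p}$ for large $k$. The stated rate follows from $r_k/L\leqslant\|e_k\|\leqslant\frac52Kr_k$. □

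Near an isolated solution, the sample points can be constructed directly, and no safeguard is needed. The next method samples in the directions about which the rows collected so far give little information. It does not use $p$.

**Algorithm 2**

Step 1: Choose $x_0$ and $\sigma>0$. Set $k:=0$.

Step 2: Set $r_k=\|G(x_k)\|$. If $r_k=0$, stop. Define $\mathcal I_k$ as in Algorithm 1.

Step 3: Start with empty $A$ and $b$. For $j=1,\dots,m$, draw $w_j$ uniformly from the unit ball, independently of the past, and set

$$B_j=(I+\sigma^{-2}A^{\mathrm T}A)^{-1/2},\qquad u_j=B_jw_j.$$

Before the next draw, append the rows and entries (6) for $x=x_k$, $\mathcal I=\mathcal I_k$ and the two points $x_k\pm\sigma^{-2}r_ku_j$.

Step 4: If the least eigenvalue of $A^{\mathrm T}A$ is smaller than $\sigma^2$, return to Step 3.

Step 5: Obtain $d_k$ from (7) with $\lambda=r_k^2$. Set $x_{k+1}=x_k+d_k$, $k:=k+1$, and go to Step 2.

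**Theorem 2** *Let* A₁–A₄ *hold, let $x^*$ be an isolated solution, and let $0<\delta<1$. Suppose that*

$$\sigma\leqslant\min\Big\{\frac cL,\ \frac{\delta c}{2^{m+4}m(m+1)n^{5/2}}\Big\}. \tag{16}$$

*If $x_0$ is sufficiently close to $x^*$, then each execution of Step 3 passes Step 4 with conditional probability at least $1-\delta$. Thus every iteration of Algorithm 2 uses at most $1+2m/(1-\delta)$ evaluations in expectation. Almost surely, the algorithm stops at $x^*$ or converges to it Q-superlinearly. If* A₂ *holds with order $p$, the Q-order is at least $\min\{1+p,3\}$.*

*Proof:* Let $e=x_k-x^*$ be small. Then $c\|e\|\leqslant r_k\leqslant L\|e\|$, and hence $\mathcal I_k=\mathcal I(x^*)$. For $i\in\mathcal I(x^*)$ put

$$C_i=\partial h_i(x^*),\qquad\psi_i(u)=\max_{\xi\in C_i}\xi u,\qquad\Psi_i(u)=\max_{\xi\in C_i}|\xi u|.$$

By (3), (5) and A₃,

$$\max_i\Psi_i(v)\geqslant c/\sqrt n\quad\text{for every unit vector }v. \tag{17}$$

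Let $A_j$ be the matrix after $j$ rounds of Step 3. By the definition of $B_j$,

$$\|u_j\|^2+\sigma^{-2}\|A_{j-1}u_j\|^2=\|w_j\|^2\leqslant1. \tag{18}$$

The unit ball contains the double cone over its equatorial section. So a central slab of half-width $\theta$ holds at most a fraction $n\theta$ of its volume. Take $\theta=\delta/(2mn^2)$, and apply this fact, conditionally on the past, to a maximizer of $\|\xi B_j\|$ on $C_i$. There are at most $2mn$ pairs $(i,j)$, so with probability at least $1-\delta$,

$$\Psi_i(u_j)\geqslant\theta\max_{\xi\in C_i}\|\xi B_j\|\quad\text{for all }i,j. \tag{19}$$

Suppose that (19) holds but $\|A_mu_{m+1}\|<\sigma$ for some unit vector $u_{m+1}$. By (17), fix $i$ with $\Psi_i(u_{m+1})\geqslant c/\sqrt n$. Since $\|B_j^{-1}u_{m+1}\|\leqslant\sqrt2$, the maximum in (19) is at least $c/\sqrt{2n}$. Thus

$$\Psi_i(u_j)\geqslant a:=\theta c/\sqrt{2n},\qquad j=1,\dots,m+1.$$

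Both signs are sampled, so we may change the signs of the $u_j$ to have $\psi_i(u_j)=\Psi_i(u_j)$ for all $j\leqslant m+1$.

For $j\leqslant m$, let $\xi_j$ be the subgradient of $h_i$ sampled at

$$x_k+\sigma^{-2}r_ku_j=x^*+\sigma^{-2}r_ku_j',\qquad\|u_j'-u_j\|\leqslant\sigma^2/c\leqslant\sigma/L.$$

If $e$ is small enough, independently of the draws, then (3) and (4) give $|\xi_ju_j'-\psi_i(u_j')|\leqslant\sigma$. Likewise, upper semicontinuity gives $\zeta_j\in C_i$ with $\|\zeta_j-\xi_j\|\leqslant\sigma$. Using $\|\xi_j\|\leqslant L$, the Lipschitz continuity of $\psi_i$, (18) and the choice of $u_{m+1}$, we obtain

$$|\zeta_ju_j-\Psi_i(u_j)|\leqslant4\sigma,\qquad|\zeta_ju_l|\leqslant2\sigma\quad(j<l\leqslant m+1).$$

Choose also $\zeta_{m+1}\in C_i$ with $\zeta_{m+1}u_{m+1}=\Psi_i(u_{m+1})$.

Consider the square matrix $T$ of order $m+1$ with entries $T_{jl}=\zeta_ju_l/\Psi_i(u_l)$. It is singular, because the $\zeta_j$ lie in a space of dimension at most $m$. However, $T=T_0+E$, where $T_0$ is unit lower triangular with entries in $[-1,1]$, and the entries of $E$ are at most $4\sigma/a$ in modulus. Forward substitution gives $\|T_0^{-1}\|_\infty\leqslant2^m$. By (16),

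$$\|T_0^{-1}E\|_\infty\leqslant2^{m+2}(m+1)\sigma/a<1,$$

so $T$ is nonsingular. This contradiction shows that Step 4 is passed whenever (19) holds.

When Step 4 is passed, (7) gives

$$e+d_k=(A^{\mathrm T}A+r_k^2I)^{-1}\big(r_k^2e-A^{\mathrm T}(b-Ae)\big),$$

and therefore

$$\|x_{k+1}-x^*\|\leqslant\sigma^{-2}r_k^2\|e\|+\sigma^{-1}\|b-Ae\|.$$

The first term is $O(\|e\|^3)$. All sample points lie within $O(\|e\|)$ of $x^*$, so by (8) the second term is $o(\|e\|)$, and it is $O(\|e\|^{1+p})$ in the $p$-order case. These bounds are uniform in the draws. Hence the iterates remain close to $x^*$, and the assertions follow. □

We now determine the best order per evaluation. A *method* is a measurable rule, possibly randomized, that chooses evaluation points $q_1,q_2,\dots$ from $x_0$ and the earlier answers.

**Theorem 3** *Let $1\leqslant m\leqslant n$ and $0<p\leqslant1$. Consider the problems that satisfy* A₁–A₄, *with* A₂ *of order $p$.*

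(i) *There is a deterministic method such that, for each of these problems and each $x_0\notin X$ sufficiently close to $x^*$, there are $\hat x\in X$ and $C_1>0$ with*

$$\|q_N-\hat x\|\leqslant\exp\big(-C_1(1+p)^{N/m}\big)\quad\text{for all large }N.$$

(ii) *For every method, one of these problems has a unique solution $x^*$ and a selection of subgradients with the following property. For almost every $x_0$, almost surely, there is $C_2>0$ with*

$$\|q_N-x^*\|\geqslant\exp\big(-C_2(1+p)^{N/m}\big)\quad\text{for all }N.$$

*Proof:* (i) Modify Algorithm 1 by keeping $r_0=\|G(x_0)\|$ but setting

$$r_{k+1}=\max\{\|G(x_{k+1})\|,\tilde r_k\},\qquad\tilde r_k=\min\{r_k/5,\ \nu^2r_k^{1+p}\},$$

where $\nu$ is the value used in iteration $k$. We still have $\|G(x_k)\|\leqslant r_k$ and $r_{k+1}\leqslant r_k/5$. Also, (15) still holds at a failed iteration that does not use Step 5. No other property of $r_k$, $k\geqslant1$, was used in Lemma 3 or in showing that there are finitely many failures. So both conclusions remain valid.

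An iteration that does not fail now has $x_{k+1}=x_k+d_k$ and $r_{k+1}=\tilde r_k$. Both can be computed without evaluating $G(x_{k+1})$. Run the algorithm on the presumption that no iteration fails, evaluating only at the $m$ sample points, and monitor the inequality

$$\|d_k\|+\|G(x_k+r_ku_1^\nu)\|\leqslant\tau r_k, \tag{20}$$

with $\tau=1$ initially. When (20) is violated, increase $\tau$ by one and carry out the omitted tests, in order, up to and including iteration $k$. If one of these iterations fails, discard the later ones, complete the failed one as prescribed, and resume from there.

Suppose that there are infinitely many violations. Then the tested iterations form an infinite run of the modified algorithm. This run has finitely many failures, so along it the left side of (20) is $O(r_k)$. All but finitely many violations uncover no failure, and therefore occur on this run. Since $\tau\to\infty$, this is impossible.

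After the last violation, each iteration uses exactly $m$ evaluations, (20) holds with a fixed $\tau$, and $r_{k+1}=\tilde r_k$ with a fixed $\nu$. Hence the sample points lie within $O(r_k)$ of a limit $\hat x$, and $G(\hat x)=0$. Moreover, $r_k\leqslant\exp(-C(1+p)^k)$ for some $C>0$ and all large $k$. Since $N=mk+O(1)$, (i) follows.

(ii) We construct a random problem. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]^m$, and compactly supported in $(-1,1)^m$. Let $\alpha_0,\alpha_1,\dots$ be independent and uniform on $[-1,1]^m$. For a small $\varepsilon\in(0,\frac14]$, put $\rho_0=1$, $a_0=0$ and

$$t_k=\varepsilon\rho_k^{1+p},\qquad\rho_{k+1}=2^{-k}t_k,\qquad a_{k+1}=a_k+t_k\alpha_k.$$

Let $Q_k=a_k+\rho_k[-1,1]^m$. Then $Q_{k+1}\subseteq a_k+\rho_k[-\frac12,\frac12]^m$, and the cubes shrink to $a^*=\lim a_k$. Define

$$P(x')=x'-\sum_{k\geqslant0}t_k\,\chi\Big(\frac{x'-a_k}{\rho_k}\Big)\alpha_k,\qquad x'\in\mathbb R^m.$$

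The Jacobian of the $k$th term vanishes outside $Q_k\setminus Q_{k+1}$. It has norm $O(\varepsilon\rho_k^p)$ and $p$-Hölder constant $O(\varepsilon)$, uniformly in $k$. At any two points at most two of these Jacobians are nonzero. Hence $P$ has a $p$-Hölder continuous Jacobian, and $\|P'-I\|_\infty\leqslant\frac12$ for small $\varepsilon$. Since $P(a^*)=0$,

$$\|P(x')\|_\infty\geqslant\tfrac12\|x'-a^*\|_\infty.$$

Let $x'$ consist of the first $m$ coordinates of $x$. Put $f_1(x)=\|P(x')\|_\infty$ and $f_i=0$ for $2\leqslant i\leqslant m$. For $i>m$, let $f_i$ be the $i$th coordinate function. Put $z_i=1$ for all $i$. The unique solution is $x^*=(a^*,0)$, and A₁–A₄ hold with order $p$. An evaluation of $f_1$ returns the value and gradient of the first maximal piece among $\pm P_1,\dots,\pm P_m$.

Say that an evaluation point lies in $Q_k$ if its first $m$ coordinates do. Fix $x_0$. Let $E_k$ be the event that some evaluation point lies in $Q_{k+1}$, and that the first such point is preceded by fewer than $m$ points in $Q_k$.

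Condition on $\alpha_0,\dots,\alpha_{k-1}$ and on the random choices of the method. Answers outside $Q_k$ are then fixed. An answer in $Q_k\setminus Q_{k+1}$ given by a piece $\pm P_j$ involves only the $j$th coordinate of $\alpha_k$. Split $E_k$ according to the ordered list of pieces returned at the preceding points in $Q_k$. There are at most $(2m)^m$ lists, and each omits some index $i$.

Fix a list, such an index $i$, and all coordinates of $\alpha_k$ except the $i$th. By induction on the evaluations, all values of that coordinate for which $E_k$ occurs with this list produce the same answers, and so the same first point in $Q_{k+1}$. For this point to lie in $Q_{k+1}$, the $i$th coordinate of $\alpha_k$ must belong to an interval of length $2\rho_{k+1}/t_k=2^{1-k}$. Hence

$$\Pr(E_k)\leqslant(2m)^m2^{-k}.$$

By the Borel-Cantelli lemma, almost surely there is $k_0$ such that no $E_k$ with $k\geqslant k_0$ occurs. The sets $Q_j\setminus Q_{j+1}$ are disjoint, so at least $m(k-k_0)$ evaluations precede any evaluation in $Q_k$. Thus $q_N$ is not in $Q_k$ for $k=k_0+\lceil N/m\rceil$, which gives $\|q_N-x^*\|\geqslant\rho_k/2$. The recursion

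$$\log(1/\rho_{k+1})=(1+p)\log(1/\rho_k)+k\log2+\log(1/\varepsilon)$$

yields $\log(1/\rho_k)=O((1+p)^k)$. So for each $x_0$ the stated bound holds almost surely. By Fubini's theorem, there is one realization of the problem for which it holds almost surely for almost every $x_0$. □

## EXAMPLES

The first example concerns the method of Ref. 8, and the second illustrates the role of the rank.

**Example 1** Let $n=2$, write $x=(s,t)$, and take

$$F(x)=(|s|+2|t|,\ 0),\qquad Z(x)=(1,1).$$

The data are convex and piecewise linear, the unique solution is $0$, and A₁–A₃ hold. Suppose that $0<s<\frac13$ and $|t|\leqslant s$. For any LM parameter $\lambda>0$, the step of Ref. 8 gives

$$s^+=s-\kappa,\qquad|t^+|=\big||t|-2\kappa\big|,\qquad\kappa=\frac{s+2|t|}{5+\lambda}.$$

Since $3\kappa\leqslant s+|t|$ and $\kappa\leqslant\frac35s$, we have $|t^+|\leqslant s^+$ and $\frac25s\leqslant s^+<s$. Hence $s_k\geqslant(\frac25)^ks_0$ for all $k$, and that method does not converge superlinearly.

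**Example 2** Let $n$ be even, and let $\Phi$ be a $C^2$ diffeomorphism of $\mathbb R^n$ with $\Phi(0)=0$. Take $Z=(1,\dots,1)$ and

$$f_{2i-1}=|\Phi_{2i-1}|+2|\Phi_{2i}|,\qquad f_{2i}=0,\qquad i=1,\dots,n/2.$$

Every generalized Jacobian of $G$ near the unique solution $0$ has rank at most $n/2$, and the subdifferentials at $0$ together span $\mathbb R^n$. Nevertheless, A₁–A₄ hold with $p=1$ and $m=2$. For every $n$, Algorithm 1 converges locally and quadratically, eventually with three evaluations per iteration. If $f_1$ is replaced by $0$, the solutions form a two-dimensional manifold and the same conclusion holds.

## CONCLUSIONS

For complementarity problems with regular $p$-order semismooth data and a local error bound, an LM method with $m$ sample points attains Q-order $1+p$, where $m$ bounds the rank at the nearby solutions. For $p\leqslant1$ the optimal R-order per evaluation is $(1+p)^{1/m}$, independently of the number of variables. The constants, the neighbourhoods and the cost of the linear algebra may still depend on $n$. At nonisolated solutions the result is asymptotic, and bounding the initial phase there remains open.
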